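# Bounding Contribution across Uncoordinated Clients: A Nearly Tight Communication–Error Trade-off for User-level Private Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Protocols for federated frequency estimation under user-level differential privacy clip each user's histogram on the client that stores it. We study the case where a user's items are scattered over many clients that cannot talk to each other, so that nobody knows the histogram to be clipped. Take $n$ users, constant $\epsilon$, and $b$ bits of secure aggregation per client, with $b$ between roughly the domain size $d$ and $n$. The best guaranteed ratio of the error to the optimal clipping bound is then $\sqrt{n/b}$, up to polylogarithmic factors.

The lower bound allows any number of rounds and a trusted server. The matching protocol has two rounds. It assumes an honest-but-curious server, a fixed coalition of at most half the clients, and a secret key shared by each user's clients. We also give a one-round protocol with a linear encoder, in which modular overflow replaces clipping. Its error scales with the largest user's norm, and it needs either a pseudorandom generator or about $d$ times more communication.

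## 1 INTRODUCTION

In federated frequency estimation, a server learns how often each of $d$ items occurs in a population, while secure aggregation [8] shows it only sums of client messages. User-level differential privacy (DP) must hide all the items of any one user, so each user's contribution has to be bounded. The work that prompted ours [1] does this in two phases. It privately finds a quantile of the users' norms, and then clips every user at that quantile, which minimizes a bias–variance bound.

This recipe assumes that a user and a client are the same thing. In practice a person owns several devices, or has records at several hospitals or banks. Each client then sees one piece of the histogram and may not know that other pieces exist. If clients clip separately and a user might appear on $k$ of them, the noise must grow by a factor $k$. This cost is paid even when no user actually appears on more than one client.

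**Contributions.** We determine how well contribution can be bounded in this setting. Both of our protocols assume that all parties follow the protocol, that a fixed set of at most half the clients colludes with the server, and that the protected user's clients share a key unknown to this coalition. They also use a loose public bound on the number of items per user, which enters only through logarithms.

- A two-phase protocol with $\tilde O(m+d+\epsilon^{-2})$ bits per client comes within a factor $\tilde O(1+\sqrt{n/m})$ of the optimal clipping bound of Eq. 1. This holds however many clients a user has (Theorem 1).
- A one-round protocol has an encoder that is *linear* in the data. A user whose total is too large causes an overflow, which destroys the seed needed to read that user's contribution. For constant $\epsilon$, the error is $\tilde O(\sqrt d)$ times the largest user's norm. This takes $\tilde O(\lambda(n+d))$ bits given a pseudorandom generator with seed length $\lambda$, or $\tilde O(nd)$ bits unconditionally (Theorem 2).
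- For constant $\epsilon$ and $\tilde\Omega(d)\le b\le n/200$, every $b$-bit protocol loses a factor $\Omega(\min\{k,\sqrt{n/b}\})$ (Theorem 3). So Theorem 1 is nearly tight, and polylogarithmic loss requires messages of length nearly $n$ when $k$ is large.
- Some secret is necessary in one round. If clients use a common encoder without keys and half of them collude, statistical privacy costs a factor $\Omega(\min\{k,\sqrt{n/d}\})$ at any message length (Theorem 4).

Section 2 gives the model, Sections 3 and 4 the protocols, and Section 5 the lower bounds. All proofs are in App. A. The results are theoretical, and the logarithmic factors are large and not optimized.

**Notations.** Vectors are in boldface, and $x[a]$ is coordinate $a$ of $\mathbf x$. Unmarked norms are Euclidean. We write $\lfloor\cdot\rceil$ for entrywise rounding and read elements of $\mathbb Z_M$ as integers in $(-M/2,M/2]$. The symbols $\tilde O,\tilde\Omega$ hide powers of the logarithm $\ell$ defined in Section 2.

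### 1.1 Related work

**Bounding contribution.** The choice of a clipping threshold is studied in [1, 3, 18, 20]. Dong et al. [12] obtain error proportional to the largest user's norm in one round of shuffling. In all of these, some party holds each user's whole vector.

**Scattered users.** Kato et al. [21] split a user's clipping budget among silos, using a separate cryptographic protocol to choose the split. Case et al. [9] cap contributions across devices by a multiparty computation among several servers. Additive randomized encodings [6, 17] evaluate any function from one sum when nobody colludes. Their messages grow with a circuit for the whole computation. We know of no earlier matching bounds on communication and error for this problem.

**Private sketches.** Secret randomness can make a sketch private [7]. Modular counters have been used to limit the effect of repeated items [13, 27].

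**Lower bounds.** Epasto, Lyu and Manurangsi [14] show that capping contributions costs memory when counting distinct elements in a stream. Theorem 3 shows such a cost for a single release of a plain sum. Its proof uses the information method for multiparty disjointness [5, 19]. Theorem 4 adapts ideas from lower bounds for pan-privacy [11, 24].

## 2 PROBLEM SETUP AND PRELIMINARIES

**Problem setup.** There are $n$ users and a public set of clients. Client $j$ holds a piece $\mathbf x_{ij}\in\mathbb Z^d$ of user $i$'s histogram $\mathbf x_i=\sum_j\mathbf x_{ij}$. A client may be one user's device or a silo serving many users. We assume $\|\mathbf x_i\|_1\le B$ for a public $B$, such as the total storage capacity of all clients.

We estimate $\mathbf X=\sum_i\mathbf x_i$ in $l_2$ norm. Dividing by $n$ gives the frequencies. Let $\Delta_1\ge\Delta_2\ge\cdots$ be the sorted norms $\|\mathbf x_i\|$, padded with zeros. A dataset $\mathbf D$ is *nonzero* if $\Delta_1>0$.

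**Optimal clipping bound.** Let $0<\epsilon\le1$ and $0<\delta\le1/10$. Put $\kappa=\lceil\sqrt d/\epsilon+1/\epsilon^2\rceil$ and

$$\mathcal E^*(\mathbf D)=\min_{C\ge0}\Big\{\sum_i\max(0,\|\mathbf x_i\|-C)+\kappa C\Big\}=\Delta_1+\dots+\Delta_\kappa. \tag{1}$$

This has the form of the bound minimized in [1, 18]. With Gaussian noise, the coefficient of $C$ is $\sqrt d/\epsilon$ up to logarithms. Our extra term $1/\epsilon^2$ matters only when $\epsilon<1/\sqrt d$.

**SecSum.** In each round, every client sends an element of a fixed finite abelian group, even if it has no data. The server learns the sum and may broadcast any function of the sums so far. A protocol uses $b$ bits if the logarithms of the group sizes add up to at most $b$. Public coins are available. Each user has an independent random *key*, known to the clients that hold the user's data.

**User-level privacy.** A coalition of at most half the clients is fixed before the public coins are drawn. All parties follow the protocol. Consider a user $i$ with no data on the coalition. The *view* consists of the public coins, all sums, the coalition's data and coins, and every key except that of $i$.

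A protocol is $(\epsilon,\delta)$-*private* if, whenever $\mathbf D,\mathbf D'$ differ only in the pieces of such a user, every test $T$ satisfies

$$\Pr[T(\mathrm{view}(\mathbf D))=1]\le e^\epsilon\Pr[T(\mathrm{view}(\mathbf D'))=1]+\delta.$$

It is *computationally* private if this holds for all efficient non-uniform tests [25].

**Conventions.** Let $\ell=\lceil c_0\ln(2ndB/(\epsilon\delta))\rceil$ for a large absolute constant $c_0$, and let $M=2^{4\ell}$. A probability is *negligible* if it is $e^{-\Omega(\ell)}$, with an implied constant independent of $c_0$. Our union bounds have $(\ell ndB/\epsilon)^{O(1)}$ terms. For large $c_0$, their totals are therefore negligible and below $\delta/100$.

We write $P\approx_\eta Q$ if $P(S)\le e^\eta Q(S)$ and $Q(S)\le e^\eta P(S)$ for all events $S$, up to negligible additive terms.

The public coins select $\ell$ clients, uniformly and independently, as *helpers*. Helpers add data-independent noise. A client selected twice uses independent coins for each role.

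## 3 OUR METHOD

No client can compute a user's norm, but a linear sketch of it can be assembled inside the sum. We hash users into secret cells and let the server measure the size of each cell. Dummy users of all sizes hide whether a large cell is real.

### 3.1 A linear norm sketch

The sketch has $m$ cells $\mathbf F_c\in\mathbb Z_M^q$, a unit $u>0$, and a privacy parameter $\eta\in[\epsilon/(2\ell),1/4]$. Put $\Lambda=\ell/\eta^2$, $K_0=\Lambda\ell^2$ and $W=2^{\lceil\ell/2\rceil}$.

**Algorithm 1** $\mathrm{Sketch}(m,q,u,\eta)$

1. **Key of user $i$:** a uniform cell $c_i\in[m]$, a uniform $U_i\in[0,1]$, and a $q\times d$ standard Gaussian matrix $G_i$.
2. **Client $j$:** for each of its users $i$, add $\lfloor ue^{U_i}G_i\rceil\,\mathbf x_{ij}$ to cell $c_i$.
3. **Each helper:** create $\mathrm{Poisson}(\Lambda\ell)$ dummies. A dummy has a uniform cell and a uniform *level* $t\in[0,\ell]$. It adds $\lfloor ue^t\mathbf z\rceil$ to its cell, where $\mathbf z\sim N(0,I_q)$.
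4. **Each helper:** add an independent uniform element of $[W]$ to every coordinate.

There are at most $2K_0$ dummies in total, except with negligible probability. In that case, linearity gives

$$\mathbf F_c=u\boldsymbol\tau_c+\mathbf e_c \pmod M,\qquad \|\mathbf e_c\|_\infty\le nB/2+K_0+\ell W\le 2^{2\ell/3}. \tag{2}$$

Given the cell assignments, the $U_i$ and the levels, we have $\boldsymbol\tau_c\sim N(0,v_c^2I_q)$, where

$$v_c^2=\sum_{i:c_i=c}e^{2U_i}\|\mathbf x_i\|^2+\sum_{\text{dummies in }c}e^{2t}.$$

**Privacy of the sketch.** A user looks like one more dummy, and one more dummy is hard to notice.

**Lemma 1.** Let $\mathbf x_i\ne0$, and consider the sum of the contributions of user $i$ and one helper. Replace the user by a dummy with cell $c_i$ and level $\ln\|\mathbf x_i\|+U_i$. This changes the joint law of that sum and $c_i$ by a negligible amount in total variation.

The next lemma includes a Gaussian part that is needed only in Section 4.

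**Lemma 2.** Split the cells into $g\ge\Lambda$ equal groups. Let $I\subseteq[0,\ell]$ be a unit interval and let $\|\mathbf x\|\le\sigma/\ell$.

- Under $Q$, one observes a helper's unordered collection of (cell, level) pairs. One also observes independent $\boldsymbol\xi_1,\dots,\boldsymbol\xi_g\sim N(0,\sigma^2I_d)$ and $\boldsymbol\xi_0\sim N(0,\sigma^2\eta^{-2}I_d)$.
- Under $P$, one extra pair is added, with a uniform cell and a uniform level in $I$. The vector $\mathbf x$ is added to $\boldsymbol\xi_0$ and to $\boldsymbol\xi_a$, where $a$ is the group of that cell.

Then $P\approx_\eta Q$.

**Utility of the sketch.** Small users spread evenly over the cells.

**Lemma 3.** Let $L$ be a set of users with $\|\mathbf x_i\|\le C$ and $\sum_{i\in L}\|\mathbf x_i\|^2\le mC^2$. Except with negligible probability, every cell $c$ satisfies

$$\sum_{i\in L:\,c_i=c}\|\mathbf x_i\|^2\le\ell C^2,\qquad \Big\|\sum_{i\in L}\big(\mathbb 1[c_i=c]-\tfrac1m\big)\mathbf x_i\Big\|\le\ell C.$$

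### 3.2 The two-phase protocol

The threshold is a quantile, as in [1], but now a quantile of cell sizes. Every client of a user knows that user's cell. All of them therefore make the same decision without communicating.

**Algorithm 2** Two-phase protocol

**Parameters:** $m\in[n]$, $\eta=\epsilon/4$, $K=\kappa+\lceil2K_0\rceil$, $m'=m+2K$.

1. Aggregate $\mathrm{Sketch}(m',\ell,2^\ell,\eta)$. The server computes $\hat v_c=\|\mathbf F_c\|/(2^\ell\sqrt\ell)$.
2. The server announces the set $\mathcal B$ of the $K$ cells with largest $\hat v_c$, and $C=\max_{c\notin\mathcal B}\hat v_c$.
3. Client $j$ sends $\sum_{i:c_i\notin\mathcal B}\mathbf x_{ij}\in\mathbb Z_M^d$. Each helper adds a rounded sample of $N(0,(\ell C/\epsilon)^2I_d)$.
4. **Return** the sum multiplied by $m'/(m'-K)$.

**Theorem 1.** Algorithm 2 is $(\epsilon,\delta)$-private and uses $O(\ell^2(m+d)+\ell^5/\epsilon^2)$ bits. On every nonzero dataset, with probability at least $0.9$,

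$$\|\hat{\mathbf X}-\mathbf X\|\le O(\ell^4)\,\big(1+\sqrt{n/m}\big)\,\mathcal E^*(\mathbf D).$$

## 4 BOUNDING CONTRIBUTION IN ONE ROUND

In one round, the server cannot tell clients to hold data back. The pieces of an oversized user are already in the sum, so the sum itself must make them unreadable.

We use each cell as a fuse. Helpers mask the data and store the seeds of the masks in the top bits of the cells. A small user perturbs only the lower bits, and the server recovers the seeds by rounding. A large user's sketch wraps around the modulus many times and becomes nearly uniform, which erases the seeds.

Let $\mathrm{PRG}:\{0,1\}^\lambda\to\mathbb Z_M^d$, with $\lambda\le4d\ell$.

**Algorithm 3** One-round protocol

**Parameters:** $w\in[n]$, $r\in[d]$, $\eta=\epsilon/(2\ell)$, $g=w\lceil4K_0\rceil$.

Run steps 1–5 in parallel for each scale $C=1,2,4,\dots,2^{\lceil\log_2(2nB)\rceil}$, with independent keys and coins and with $\sigma=\ell^4C$.

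1. **Layout.** Aggregate $\mathrm{Sketch}(gr,\ \ell\lambda+\ell,\ M/(\ell^2C),\ \eta)$ and vectors $\mathbf P_0,\dots,\mathbf P_g\in\mathbb Z_M^d$. The cells form $g$ groups of $r$. Each cell has one seed block of length $\lambda$ per helper, and a test block of length $\ell$.
2. **Data.** Client $j$ adds each $\mathbf x_{ij}$ to $\mathbf P_a$, where $a$ is the group of $c_i$.
3. **Masks.** For every cell, each helper draws $\mathbf s\in\{0,1\}^\lambda$. It adds $(M/2)\mathbf s$ to its own seed block and $\mathrm{PRG}(\mathbf s)$ to the vector $\mathbf P_a$ of that cell's group.
4. **Noise.** Each helper draws $\boldsymbol\xi_0,\dots,\boldsymbol\xi_g$ as under $Q$ in Lemma 2. It adds $\lfloor\boldsymbol\xi_a\rceil$ to $\mathbf P_a$ for $a\ge1$, and adds $\lfloor\boldsymbol\xi_0\rceil-\sum_{a\ge1}\lfloor\boldsymbol\xi_a\rceil$ to $\mathbf P_0$.
5. **Decoding.** A cell *passes* if all its test coordinates have absolute value at most $M/\ell$. Let $\mathcal B\subseteq[g]$ be the groups containing a failing cell. In the other groups, round the seed blocks to multiples of $M/2$ and remove the masks. Set
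$$\hat{\mathbf X}_C=\frac{g}{g-|\mathcal B|}\Big(\mathbf P_0+\sum_{a\in[g]\setminus\mathcal B}\mathbf P_a\Big),$$
or $\hat{\mathbf X}_C=0$ if $\mathcal B=[g]$.
6. **Return** $\hat{\mathbf X}_C$ for the smallest $C$ such that $\|\hat{\mathbf X}_C-\hat{\mathbf X}_{C'}\|\le2\rho(C')$ for all scales $C'\ge C$. Here $\rho(C)=\ell^9\sqrt d\,C/\epsilon$.

**Theorem 2.** Algorithm 3 uses $O(\ell^8w(d+r\lambda)/\epsilon^2)$ bits. On every nonzero dataset, with probability at least $0.9$,

$$\|\hat{\mathbf X}-\mathbf X\|\le 6\ell^9\Big(1+\sqrt{\tfrac{n}{wr}}\Big)\frac{\sqrt d\,\Delta_1}{\epsilon}.$$

It is computationally $(\epsilon,\delta)$-private if efficient tests distinguish $\mathrm{PRG}(\mathbf s)$ from uniform with advantage at most $\delta/(16\ell)$. It is $(\epsilon,\delta)$-private unconditionally if $\lambda=4d\ell$ and $\mathrm{PRG}$ is a bijection.

Taking $r=d$ and $w=\lceil n/d\rceil$ gives the computational bound of Section 1. Taking $r=1$ and $w=n$ gives the unconditional one. The benchmark $\sqrt d\,\Delta_1/\epsilon$ is that of [12, 18]. It can exceed $\mathcal E^*$ when a few users are much larger than the rest.

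**Remark on novelty.** Several ingredients are known:

- hashed norm sketches [2, 10] and random grouping of users [26];
- hiding among dummies [4, 16] and amplification by random allocation [15];
- the near-uniformity of wide Gaussians modulo a lattice [23];
- running all scales in parallel [12] and Lepski's selection rule [22].

The new step is to let a linear sketch of a user's total decide whether the seed masking that user's data survives. Because the encoder is linear, pieces may also be negative, so deletions need no special treatment.

## 5 LOWER BOUNDS

Say that a protocol has *unit error* $\alpha$ if its error is at most $\alpha$ with probability $0.9$ on every nonzero dataset in which each user has at most one item. On such datasets $\mathcal E^*\le\kappa$. In both theorems, privacy must also cover users with up to $k$ items.

### 5.1 Communication

Suppose the clients form $k$ classes, and each user can store items on one client of each class. This covers both $k$ silos and $k$ devices per user.

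**Theorem 3.** Consider any protocol with any number of rounds, using $b$ bits, whose *output* is user-level $(\epsilon,\delta)$-DP. If $b':=b+d\log_2(n+1)\le n/100$, its unit error satisfies

$$\alpha\ge\frac{\sqrt d}{200}\min\Big\{k,\sqrt{n/b'}\Big\}.$$

The idea is that an accurate private output must ignore a user with many items. Comparing the output with the exact sum then detects that user, and detection needs communication. The proof applies privacy only to a threshold test on one output coordinate, so it also covers computational privacy.

**Corollary 1.** Fix $\epsilon$, let $B\ge k\ge\sqrt n$, and let $c_1(\ell^2d+\ell^5)\le b\le n/200$ for a large enough constant $c_1$. Let $\gamma$ be the smallest factor such that some $(\epsilon,\delta)$-private $b$-bit protocol has error at most $\gamma\,\mathcal E^*(\mathbf D)$, with probability $0.9$, on every nonzero $\mathbf D$. Then

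$$\Omega\big(\sqrt{n/b}\big)\le\gamma\le O\big(\ell^5\sqrt{n/b}\big).$$

*Proof.* For the upper bound, take $m=\Theta(b/\ell^2)$ in Theorem 1. For the lower bound, apply Theorem 3 with $b'\le2b$ and $\alpha=\gamma\kappa=O(\gamma\sqrt d)$. ∎

### 5.2 Keys

Consider one-round protocols without keys. There are $2n$ clients, and each holds at most one (user, item) record. Client $j$ sends $R(\text{its input})+\nu_j$. Here $R$ is a randomized encoder common to all clients, and $\nu_j$ is independent noise. Both may depend on the public coins. Apart from its keys, Algorithm 3 has this form.

**Theorem 4.** Let $n\ge100d$ and $\delta\le1/n$. If such a protocol is $(\epsilon,\delta)$-private, then for any message length its unit error satisfies

$$\alpha\ge\frac{\sqrt d}{200}\min\Big\{k,\sqrt{n/d}\Big\}.$$

## 6 CONCLUSION

Optimal contribution bounding remains possible, up to logarithmic factors, when a user's clients share a secret key but none knows the user's total. It requires messages of length about $n$, and with $b$ bits the error grows by about $\sqrt{n/b}$.

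Two questions about one round remain open here. We do not know whether a linear encoder can attain $\mathcal E^*$. We also do not know whether the extra factor $d$ in the unconditional version of Theorem 2 is necessary.

## APPENDIX

## A PROOFS

### A.1 Proof of Lemma 1

The vector $\mathbf z=G_i\mathbf x_i/\|\mathbf x_i\|$ is standard Gaussian. The user contributes $\lfloor ue^{U_i}G_i\rceil\mathbf x_i$, and the corresponding dummy contributes $\lfloor ue^{U_i}\|\mathbf x_i\|\mathbf z\rceil$. These differ by at most $\|\mathbf x_i\|_1/2+1/2\le B$ in each coordinate.

Condition on everything except the helper's uniform noise. A shift by at most $B$ moves the uniform law on $[W]$ by at most $B/W$ in total variation. The total distance is at most $qB/W$, which is negligible.

The dummy's level is uniform on a unit interval inside $[0,\ell]$, because $1\le\|\mathbf x_i\|\le B$. ∎

### A.2 Proof of Lemma 2

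Let $N_a$ count the pairs in group $a$ with level in $I$. Under $Q$, the $N_a$ are independent $\mathrm{Poisson}(\Lambda/g)$ variables. Let $L_a$ be the likelihood ratio for shifting $\boldsymbol\xi_a$ by $\mathbf x$.

Adding a uniform point to a region of a Poisson process multiplies the density by the number of points in the region divided by its mean. Averaging over the group of the added point gives

$$Z:=\frac{dP}{dQ}=L_0\cdot\frac1\Lambda\sum_{a=1}^gN_aL_a.$$

Work under $Q$, and put $s=\|\mathbf x\|/\sigma\le1/\ell$. Then $\ln L_a\sim N(-s^2/2,s^2)$ for $a\ge1$. The same holds for $a=0$ with $\eta s$ in place of $s$. Except with negligible probability, $|\ln L_0|\le\eta/2$ and $L_a\le2$ for all $a\ge1$.

Let $\tilde L_a=\min(L_a,2)$. We have

$$0\le1-\mathbb E\tilde L_a\le\big(\mathbb EL_a^2\cdot\Pr[L_a>2]\big)^{1/2}\le\eta/16.$$

Since $g\eta^2\ge\ell$, Hoeffding's inequality gives $|g^{-1}\sum_a\tilde L_a-1|\le\eta/8$, except with negligible probability.

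Given the $\tilde L_a$, the sum $\sum_aN_a\tilde L_a$ is compound Poisson. Its mean is $(\Lambda/g)\sum_a\tilde L_a$, its jumps are at most $2$, and its variance is at most $4\Lambda$. By Bernstein's inequality, it deviates from its mean by more than $\eta\Lambda/8$ with probability at most $2e^{-\Omega(\eta^2\Lambda)}$, which is negligible.

Hence the event $S=\{|\ln Z|>\eta\}$ has negligible $Q$-probability. By independence,

$$\mathbb E_QZ^2\le e^{\eta^2s^2}\Big(1+e^{s^2}\big(\tfrac1\Lambda+\tfrac1g\big)\Big)\le4.$$

So $P(S)\le2\sqrt{Q(S)}$ is negligible as well. ∎

### A.3 Proof of Lemma 3

We use Bernstein's inequality in Hilbert space [28]. Let $\mathbf z_i$ be independent and centered, with $\|\mathbf z_i\|\le A$ and $\sum_i\mathbb E\|\mathbf z_i\|^2\le A^2$. Then, for $t>0$,

$$\Pr\Big[\Big\|\sum_i\mathbf z_i\Big\|\ge tA\Big]\le2\exp\Big(-\frac{t^2}{2+2t/3}\Big).$$

For the second claim, take $\mathbf z_i=(\mathbb 1[c_i=c]-1/m)\mathbf x_i$, $A=C$ and $t=\ell$.

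For the first claim, take the scalars $(\mathbb 1[c_i=c]-1/m)\|\mathbf x_i\|^2$, with $A=C^2$ and $t=\ell-1$. The mean that was subtracted is at most $C^2$. A union bound over the cells completes the proof. ∎

### A.4 A reduction used in both privacy proofs

Fix user $i$ and the coalition. Except with probability $2^{-\ell}$, some helper is outside the coalition. Call it the *hidden helper*. Give the adversary all keys and coins except the key of $i$ and the hidden helper's coins.

The rest of each sum can now be subtracted. What remains is the hidden helper's noise plus the contribution of user $i$. By linearity, that contribution depends on the user's pieces only through $\mathbf x=\mathbf x_i$.

It suffices to prove $\mathrm{view}(\mathbf x)\approx_{\epsilon/2}\mathrm{view}(0)$ for every $\mathbf x\neq0$. Two such steps connect any two histograms.

### A.5 Proof of Theorem 1

The message lengths are $4\ell^2m'$ and $4\ell d$ bits. Since $K_0=16\ell^3/\epsilon^2$ and $\sqrt d/\epsilon\le d+\epsilon^{-2}$, the communication bound follows.

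We have $v_c\le e^\ell\sqrt{2K_0}+e\sqrt nB$, so no cell overflows, except with negligible probability. Eq. 2 and chi-squared concentration then give, for all cells and except with negligible probability,

$$v_c/2-2^{-\ell/3}\le\hat v_c\le2v_c+2^{-\ell/3}. \tag{3}$$

**Privacy.** Apply Lemma 1, and then Lemma 2 with zero shift and one cell per group. The first-round views for $\mathbf x$ and for $0$ satisfy $\approx_{\epsilon/4}$.

Suppose Eq. 3 holds and $c_i\notin\mathcal B$. Since $v_{c_i}\ge\|\mathbf x\|\ge1$, we get $C\ge\hat v_{c_i}\ge\|\mathbf x\|/3$. We may therefore modify the protocol to omit user $i$ from the second round whenever $\|\mathbf x\|>3C$. This changes the view with negligible probability.

Now condition on the first-round view. The unknown part of the second sum is a rounded Gaussian of scale $\ell C/\epsilon$, shifted by a random integer vector of norm at most $3C$. Rounding commutes with integer shifts. For each shift, the log-likelihood ratio of the unrounded Gaussians has standard deviation at most $3\epsilon/\ell$. So each shifted law is $\approx_{\epsilon/4}$ to the unshifted law, and so is their mixture. Composing the two rounds gives $\approx_{\epsilon/2}$.

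**Error.** Call the $\kappa$ users of largest norm *large*, and let $L$ be the rest. Put $C^*=\Delta_{\kappa+1}(1+\sqrt{n/m})$. Since $\kappa\Delta_{\kappa+1}\le\mathcal E^*$,

$$\kappa C^*\le\big(1+\sqrt{n/m}\big)\mathcal E^*.$$

Lemma 3 applies to $L$ with threshold $C^*$ and $m'$ cells. At most $K$ cells contain a large user or a dummy. Every other cell has $v_c\le e\sqrt\ell\,C^*$. By Eq. 3,

$$C\le2e\sqrt\ell\,C^*+2^{-\ell/3}.$$

The scaling factor $m'/(m'-K)$ lies in $[1,2]$. We bound three sources of error.

1. Each large user has a coefficient in $[0,2]$ in the output. Together they cause error at most $\mathcal E^*$.

2. Let $\mathbf Y_c$ be the total of the users of $L$ in cell $c$, and let $\mathbf Y=\sum_c\mathbf Y_c$. Then
$$\frac{m'}{m'-K}\sum_{c\notin\mathcal B}\mathbf Y_c-\mathbf Y=-\frac{m'}{m'-K}\sum_{c\in\mathcal B}\Big(\mathbf Y_c-\frac{\mathbf Y}{m'}\Big). \tag{4}$$
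By Lemma 3, this has norm at most $2K\ell C^*=O(\ell^4\kappa C^*)$.

3. We have $|\lfloor z\rceil|\le2|z|$ for all real $z$. Except with negligible probability, the $\ell$ helpers therefore add noise of norm $O(\ell^{5/2}\sqrt d\,C/\epsilon)=O(\ell^3\kappa C^*+1)$.

All these quantities are far below $M$, so the second sum does not overflow. Since $\mathcal E^*\ge1$ on nonzero datasets, the bound follows. ∎

### A.6 Proof of Theorem 2

There are at most $\ell$ scales. Each uses $(g+1)d+gr(\ell\lambda+\ell)$ elements of $4\ell$ bits. Since $K_0=4\ell^5/\epsilon^2$, the communication bound follows.

**Privacy.** At each scale, first use Lemma 1 to replace the user's sketch by a dummy. Then distinguish two cases.

*Case 1: $\|\mathbf x\|\le\ell^3C$.* Here $\|\mathbf x\|\le\sigma/\ell$. Let $a^*$ be the user's group, and put

$$\boldsymbol\xi'_a=\boldsymbol\xi_a+\mathbb 1[a=a^*]\,\mathbf x\quad(a\ge1),\qquad\boldsymbol\xi'_0=\boldsymbol\xi_0+\mathbf x.$$

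Apart from masks, the user and the hidden helper together add $\lfloor\boldsymbol\xi'_a\rceil$ to $\mathbf P_a$. They add $\lfloor\boldsymbol\xi'_0\rceil-\sum_{a\ge1}\lfloor\boldsymbol\xi'_a\rceil$ to $\mathbf P_0$, because the two copies of $\mathbf x$ cancel.

So this scale's view is a randomized function of an observation from $P$ in Lemma 2. The same function applied to $Q$ gives the view for $\mathbf x=0$.

*Case 2: $\|\mathbf x\|>\ell^3C$.* The user's dummy is $\lfloor M\boldsymbol\tau\rceil$. Given its level, $\boldsymbol\tau$ has independent Gaussian coordinates with standard deviation $s\ge\ell$. Modulo $1$, each coordinate has density

$$1+2\sum_{j\ge1}e^{-2\pi^2j^2s^2}\cos(2\pi jt).$$

We can therefore replace the dummy's contribution by a uniform element of $\mathbb Z_M^q$, at negligible cost.

The user's cell is now uniform and independent of the hidden helper's seed $\mathbf s$ for that cell. This seed enters the view only through the term $\mathrm{PRG}(\mathbf s)$ in $\mathbf P_{a^*}$. Replace that term by a uniform vector. Then delete $\mathbf x$ from $\mathbf P_{a^*}$, which does not change the distribution. Finally, undo both replacements.

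Each of the two generator steps changes an efficient test's acceptance probability by at most $\delta/(16\ell)$. To see this, fix all other randomness and hard-wire it into the test. If $\mathrm{PRG}$ is a bijection, these steps change nothing.

The user is now one extra dummy with no data. This is the situation of Lemma 2 with zero shift.

*Combining the scales.* Perform these replacements at all scales, and call the result $\mathrm{ideal}(\mathbf x)$. Efficient tests distinguish it from $\mathrm{view}(\mathbf x)$ with advantage at most $\delta/8$ plus a negligible term. The scales are independent, so Lemma 2 and composition give $\mathrm{ideal}(\mathbf x)\approx_{\ell\eta}\mathrm{view}(0)$, where $\ell\eta=\epsilon/2$.

Now pass from $\mathrm{view}(\mathbf x)$ to $\mathrm{view}(\mathbf x')$ through $\mathrm{ideal}(\mathbf x)$, $\mathrm{view}(0)$ and $\mathrm{ideal}(\mathbf x')$. The multiplicative loss is $e^\epsilon$. The additive loss is $(1+e)\delta/8$ plus negligible terms, which is below $\delta$. With a bijection, the argument applies to all tests.

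**Error.** Put $C^*=\Delta_1(1+\sqrt{n/(wr)})$, so that $1\le C^*\le2nB$. Fix a scale $C\ge C^*$. Then $\sum_i\|\mathbf x_i\|^2\le wrC^2$.

*The tests.* Divide Eq. 2 by $M$. Apart from seeds, each coordinate of cell $c$ is a Gaussian of standard deviation $s_c=v_c/(\ell^2C)$, plus an error of at most $1/(2\ell)$, modulo $1$. Each of the following fails with negligible probability.

- A cell without dummies passes. Lemma 3 gives $s_c\le e\ell^{-3/2}$, so its Gaussians are at most $1/(2\ell)$ in absolute value.
- A cell with $s_c\ge\ell^{-1/2}$ fails. Its Gaussians have density at most $1+\sqrt\ell$ modulo $1$. Each lies within $3/(2\ell)$ of an integer with probability at most $1/2$, independently over the $\ell$ test coordinates.
- In a cell with $s_c<\ell^{-1/2}$, every Gaussian is below $1/5$ in absolute value, so all seeds are recovered.

Let $\mathcal D$ be the set of groups containing a dummy. We conclude that $\mathcal B\subseteq\mathcal D$, that $|\mathcal D|\le2K_0\le g/2$, and that all masks outside $\mathcal B$ are removed correctly. The unmasked values are far below $M$, again except with negligible probability.

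*The error at one scale.* Let $\mathbf Y_a$ be the total of the users in group $a$. As in Eq. 4,

$$\|\hat{\mathbf X}_C-\mathbf X\|\le2\sum_{a\in\mathcal D}\Big\|\mathbf Y_a-\frac{\mathbf X}g\Big\|+2\Big\|\sum_{\text{helpers}}\Big(\lfloor\boldsymbol\xi_0\rceil-\sum_{a\in\mathcal B}\lfloor\boldsymbol\xi_a\rceil\Big)\Big\|.$$

The set $\mathcal D$ is independent of the users' cells, and $\mathbb E|\mathcal D|\le K_0$. Also $\mathbb E\|\mathbf Y_a-\mathbf X/g\|^2\le wrC^2/g$. So the first sum has expectation at most

$$K_0\sqrt{wrC^2/g}\le\ell^{5/2}\sqrt d\,C/\epsilon.$$

The set $\mathcal B$ is independent of the vectors $\boldsymbol\xi_a$. A rounded Gaussian of standard deviation at least $1$ is centered, and rounding at most triples its variance. When $|\mathcal B|\le2K_0$, the second norm therefore has mean square at most

$$3\ell d\sigma^2(\eta^{-2}+2K_0)\le36\ell^{14}dC^2/\epsilon^2.$$

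Outside the negligible events, the expected error is thus at most $14\ell^7\sqrt d\,C/\epsilon$. By Markov's inequality, it exceeds $\rho(C)$ with probability at most $14/\ell^2$.

*Choosing the scale.* With probability at least $0.9$, every scale $C\ge C^*$ has error at most $\rho(C)$. The first such scale $C_1$ satisfies $C_1\le2C^*$ and meets the condition in step 6. The selected scale is therefore at most $C_1$, and its estimate is within $2\rho(C_1)$ of $\hat{\mathbf X}_{C_1}$. The final error is at most $3\rho(C_1)\le6\rho(C^*)$. ∎

### A.7 A test used in both lower bounds

For Theorem 4, set $b'=d$. In both proofs, let $k'$ be the largest power of two not exceeding $\min\{k,\frac1{10}\sqrt{n/b'}\}$. It suffices to derive a contradiction from $\alpha\le k'\sqrt d/10$.

Fix a user $i$. Let every other user independently hold nothing with probability $1/2$, and one item otherwise. Let $a$ be an independent uniform item. Give user $i$ exactly $c$ copies of $a$, on distinct clients. With $\mathbf X$ the resulting true total, define

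$$p_c=\Pr\big[\hat X[a]-X[a]>-k'/2\big].$$

We claim that

$$p_0-p_{k'}>0.34. \tag{5}$$

For $c=0$, the run of the protocol is independent of $a$. An error vector of norm at most $\alpha$ has at most $4\alpha^2/k'^2\le0.04d$ coordinates of absolute value at least $k'/2$. The dataset is zero with probability $2^{1-n}$. Hence

$$\Pr\big[|\hat X[a]-X[a]|\ge k'/2\big]\le0.1+0.04+2^{1-n}\le0.15,$$

and so $p_0\ge0.85$.

For $c=k'$, the event says that $\hat X[a]$ exceeds the other users' count of $a$ by more than $k'/2$. Apply privacy conditionally on $a$ and on the other users' data. This gives $p_{k'}\le0.15e+\delta<0.51$, which proves Eq. 5.

### A.8 Proof of Theorem 3

Only the first $k'$ classes receive data. Merge the remaining classes into the first, and regard each class as a player. Make all keys and the server's coins public, and let $\Omega$ denote all public randomness.

In each round, every player posts the sum of its clients' messages. At the end, every player posts its exact histogram. The transcript $\Pi$ and $\Omega$ determine both $\hat{\mathbf X}$ and $\mathbf X$.

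For each user $i$, draw independent uniform $J_i\in[k']$, $A_i\in[d]$ and $Z_i\in\{0,1\}$. Give player $J_i$ one copy of item $A_i$ for that user if $Z_i=1$, and nothing otherwise. The transcript has entropy at most $k'b'$ bits. The $Z_i$ are independent given $(J,A,\Omega)$, so some user $i$ satisfies

$$I(Z_i;\Pi\mid J,A,\Omega)\le k'b'/n. \tag{6}$$

Condition on $\Omega$, on $A$, and on all $J_{i'}$ with $i'\ne i$. Each remaining bit $Z_{i'}$ is known to a single player and acts as a private coin.

For $S\subseteq[k']$, let $\Pi_S$ be the law of the transcript when exactly the players in $S$ hold a copy of $A_i$ for user $i$. The players' coins are independent, so $\Pi_S(\pi)=\prod_jf_j(\pi,\mathbb 1[j\in S])$ for some nonnegative functions $f_j$.

Let $h^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$. For disjoint $S$ and $T$, the product form gives $\Pi_S\Pi_T=\Pi_\emptyset\Pi_{S\cup T}$ pointwise. Hence

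$$h^2(\Pi_S,\Pi_T)=h^2(\Pi_\emptyset,\Pi_{S\cup T}). \tag{7}$$

We recall Jayram's merging argument [19]. Vectors in a Hilbert space satisfy

$$\sum_{1\le j<j'\le s}\|\mathbf v_j-\mathbf v_{j'}\|^2\le s\sum_{j=1}^s\|\mathbf v_j-\mathbf v_0\|^2.$$

Apply this to $\mathbf v_0=\sqrt{\Pi_\emptyset}$ and $\mathbf v_j=\sqrt{\Pi_{S_j}}$, for an even number $s$ of disjoint sets $S_j$. A random perfect matching contains each pair with probability $1/(s-1)$. By Eq. 7, the sets can therefore be merged in pairs so that $\sum_jh^2(\Pi_\emptyset,\Pi_{S_j})$ grows by a factor of at most $s/(s-1)$.

Start from the singletons and merge repeatedly. Since $\prod_{t\ge1}(1-2^{-t})^{-1}<4$,

$$h^2(\Pi_\emptyset,\Pi_{[k']})\le4\sum_{j=1}^{k'}h^2(\Pi_\emptyset,\Pi_{\{j\}}).$$

The mutual information in bits between a uniform bit and a sample from $P$ or $Q$, chosen by that bit, is at least $h^2(P,Q)$ [5]. The variable $J_i$ is uniform on $[k']$. Averaging over the conditioning and using Eq. 6 gives

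$$\mathbb E\,h^2(\Pi_\emptyset,\Pi_{[k']})\le4k'^2b'/n\le0.04.$$

Total variation is at most $\sqrt2\,h$, so its expectation is at most $\sqrt{0.08}<0.29$. Given the conditioning, the event in A.7 with $a=A_i$ is a function of the transcript. Thus $p_0-p_{k'}<0.29$, which contradicts Eq. 5. ∎

### A.9 Proof of Theorem 4

Let the coalition be clients $n+1,\dots,2n$. Let $\omega$ consist of the public coins and the sum of the messages of clients $1,\dots,n$. The adversary can compute $\omega$, so $\omega$ is $(\epsilon,\delta)$-DP.

Let $Y_1,\dots,Y_n$ be independent. Each equals $\bot$ with probability $1/2$, and is a uniform item otherwise. Client $n+i$ holds the record $(i,Y_i)$, or nothing if $Y_i=\bot$.

Fix a value of $\omega$, an item $a$ and an integer $c$. Complete the sum with the coalition's messages for $Y$, and define

$$f_{\omega,a,c}(Y)=\Pr\big[\hat X[a]-|\{i:Y_i=a\}|-c>-k'/2\big].$$

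The probability is over the coalition's and the server's private coins. Put

$$\beta_i(\omega,a,c)=\mathbb E[f_{\omega,a,c}\mid Y_i=a]-\mathbb E[f_{\omega,a,c}\mid Y_i=\bot].$$

Then $\beta_i=\mathbb E[f_{\omega,a,c}\,\chi_i]$, where $\chi_i=2d\,\mathbb 1[Y_i=a]-2\,\mathbb 1[Y_i=\bot]$. The $\chi_i$ are independent and centered, with variance $2d+2$. Since $f_{\omega,a,c}$ takes values in $[0,1]$, Bessel's inequality gives $\sum_i\beta_i^2\le(2d+2)/4\le d$. Thus, for every $\omega$, $a$ and $c$,

$$\frac1n\sum_i|\beta_i(\omega,a,c)|\le\sqrt{d/n}. \tag{8}$$

Let $\omega_{i,a,c}$ be the random value of $\omega$ when clients $1,\dots,c$ hold $(i,a)$ and the other clients outside the coalition hold nothing. Write $\omega_0$ for the case $c=0$, which depends on neither $i$ nor $a$. Since $|\beta_i|\le1$, privacy gives, for $c\le k'$,

$$\mathbb E|\beta_i(\omega_{i,a,c},a,c)|\le e\,\mathbb E|\beta_i(\omega_0,a,c)|+\delta. \tag{9}$$

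Let $\bar p_c$ be the probability $p_c$ of A.7, averaged over a uniform user $i$. It equals the mean of $f_{\omega_{i,a,c},a,c}(Y)$ given $Y_i=\bot$.

The encoder is common to all clients. Moving the record $(i,a)$ from client $n+i$ to client $c+1$ therefore does not change the law of the total sum. So the mean of the same function given $Y_i=a$ is $\bar p_{c+1}$. By Eqs. 8 and 9,

$$|\bar p_{c+1}-\bar p_c|\le e\sqrt{d/n}+\delta\le3\sqrt{d/n}.$$

Summing over $c<k'$ gives $\bar p_0-\bar p_{k'}\le3k'\sqrt{d/n}\le0.3$. This contradicts Eq. 5. ∎
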